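# Logarithmically Many Channels Stabilize Deep Convnets

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many channels does a convnet need in order to be stable on every waveform? For a single linear layer with $J$ random filters of length $T$, Haider, Lostanlen, Ehler, and Balazs proposed the scaling law $J\propto\log T$. We prove that this law governs deep nonlinear convnets. At any fixed depth and accuracy, a Gaussian convnet with $O(\log T)$ channels per layer matches its infinite-width kernel simultaneously on all bounded signals, whatever their length. For ReLU networks, it also matches all distances up to a small relative error. Hence the network is bi-Lipschitz and all its Jacobians are almost tight frames, although its hidden filterbanks are ill-conditioned. The law is sharp: the relative error tends to zero if and only if $J/\log T\to\infty$.

## I. Introduction

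A convnet for raw audio begins with a bank of $J$ filters of length $T$. The stability of such a map $\Phi$ is measured by the best constants in

$$A\|x-y\|^2\le\|\Phi x-\Phi y\|^2\le B\|x-y\|^2 .$$

Haider et al. [1] studied these frame bounds for Gaussian filters. They showed that nearly periodic signals, such as vowels and musical notes, cause the largest fluctuations. From a normal approximation and from simulations, they proposed that the condition number $B/A$ is governed by the ratio $J/\log T$. Strided linear layers are treated in [2].

The networks that motivate this question are deep and nonlinear, and they cannot be analyzed by multiplying frame bounds. The frequency response of a hidden layer is a square Gaussian matrix, whose squared singular values fill the interval $(0,4)$ as $J$ grows. With $L$ ReLU layers, the layerwise argument yields $B\lesssim 8^L$ and no useful bound on $A$. Stability can only come from the fact that earlier layers never produce the signals on which later layers fail. This must hold even for inputs chosen with knowledge of all weights, which have at least $T\gg J$ degrees of freedom.

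Prior publications cover other regimes. The infinite-width limit of convnets [3], [4] and its quantitative versions [5], [6] concern finitely many inputs that are fixed in advance. Uniform results are available for deep fully connected networks [7]–[9], but they need a width at least proportional to the input dimension, whose role is played here by $T$. A layerwise criterion for the injectivity of convolutional ReLU layers appears in [10]. The closest result is due to Cherapanamjeri and Nelson [11]. They proved a uniform law of large numbers for one layer of $O(\log^5 T)$ randomized Hadamard transforms of size $T$, which is the analog of a layer with a single input channel.

In this article, we prove that $O(\log T)$ channels suffice at every fixed depth. To our knowledge, this is the first infinite-width approximation of a deep nonlinear convnet that holds for all inputs with fewer channels than filter taps. The main step replaces a hidden layer, whose input has $J$ channels, by an auxiliary layer whose input has very few. The complexity of the set of hidden signals is thereby reset at each layer.

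In Section II, we prove the uniform infinite-width limit for arbitrary Lipschitz nonlinearities. In Section III, we deduce frame bounds for deep ReLU convnets and show that the logarithmic law is necessary.

## II. Deep Convnet with Random Gaussian Weights

Throughout, $T\ge2$, $|\cdot|$ is the Frobenius norm, and

$$\tau=\sqrt{\log(JT)/J}.$$

Signals take values in real matrices. Rows are channels, and columns are inputs that are processed in parallel. On a cyclic group $\mathbb Z_N$, norms and inner products are averaged over time, so that $\|h\|^2=N^{-1}\sum_n|h[n]|^2$. A *window* is a set $I$ of $T$ consecutive times, and $\|h\|_I^2=T^{-1}\sum_{n\in I}|h[n]|^2$.

A filterbank with $D$ inputs and $D'$ outputs has taps $W[t]\in\mathbb R^{D'\times D}$ and acts by $(W*h)[n]=\sum_{t=0}^{T-1}W[t]h[n-t]$. Its operator norm on $\ell^2(\mathbb Z)$ and on every $\mathbb Z_N$ is at most

$$\|W\|=\max_\omega\Big\|\sum_tW[t]e^{-i\omega t}\Big\|_{\rm op}.$$

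We call $W$ *random* if its entries are i.i.d. $\mathcal N(0,(JT)^{-1})$. If only the first $s\le T$ taps of a random filterbank are kept, then for $u\ge0$,

$$\mathbb P\Big[\|W\|^2>C\,\frac sT\cdot\frac{D+D'+\log T+u}{J}\Big]\le e^{-u}.\tag{1}$$

This standard estimate is recalled in the appendix.

For a positive semidefinite $\Sigma$, let $Z(\Sigma)$ be a matrix with $J$ i.i.d. rows $\mathcal N(0,\Sigma/J)$. For a signal $y$ on $\mathbb Z_T$, put $\Sigma(y)=T^{-1}\sum_ny[n]^\top y[n]$. If $W$ is random with $J$ outputs and $y$ is fixed, then $(W*y)[n]\sim Z(\Sigma(y))$ for every $n$.

### A. The uniform infinite-width limit

For an input $x:\mathbb Z\to\mathbb R^{1\times p}$, the convnet of depth $L$ is given by $h^0=x$ and

$$h^\ell[n]=\varphi_\ell\big((W_\ell*h^{\ell-1})[n]+b_\ell\beta\big),\qquad1\le\ell\le L.\tag{2}$$

The $W_\ell$ are random filterbanks with $J$ outputs, $b_\ell\sim\mathcal N(0,I_J/J)$, and all of these are independent. The row $\beta\in\mathbb R^{1\times p}$ and the maps $\varphi_\ell:\mathbb R^{J\times p}\to\mathbb R^{J\times p}$ are deterministic. We fix $\lambda\ge1$ and assume that $\varphi_\ell$ is $\lambda$-Lipschitz and that $|\varphi_\ell(0)|,|\beta|\le\lambda$. Signals of finite length are included as periodic signals.

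We compare (2) with the deterministic recursion that starts from $\Gamma_0[n]=x[n]^\top x[n]$ and continues by

$$K_\ell[n]=\beta^\top\beta+\frac1T\sum_{t=0}^{T-1}\Gamma_{\ell-1}[n-t],\qquad\Gamma_\ell[n]=\mathbb E\,\varphi_\ell(Z)^\top\varphi_\ell(Z),\quad Z=Z(K_\ell[n]).\tag{3}$$

An entrywise activation $f$ corresponds to $\varphi_\ell(z)=J^{-1/2}f(\sqrt Jz)$. In that case, (3) does not depend on $J$ and is the infinite-width kernel of [3], [4].

**Theorem II.1.** *There is $C=C(p,\lambda)$ with the following property. Let $0<\varepsilon<1$, $\delta=(\varepsilon C^{-L})^{88}$, and $J\ge\delta^{-1}\log T$. With probability at least $1-e^{-\delta J}$,*

$$\Big|\frac1T\sum_{n\in I}\big(h^L[n]^\top h^L[n]-\Gamma_L[n]\big)\Big|\le\varepsilon\tag{4}$$

*for all windows $I$ and all inputs with $\sup_{I'}\|x\|_{I'}\le\lambda$. On the same event, (4) holds for all weights $W'_\ell,b'_\ell$ such that*

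$$\|W'_\ell-W_\ell\|\le\delta,\qquad|b'_\ell-b_\ell|\le\delta\qquad(1\le\ell\le L).\tag{5}$$

No assumption is made on the autocorrelation of $x$, and $x$ may depend on the weights. The maps $\varphi_\ell$ may mix channels, so the theorem also covers interleaved $1\times1$ convolutions with fixed weights of bounded operator norm.

### B. Three lemmas

The proofs of this subsection can be found in the appendix, and its constants are absolute.

For $y:\mathbb Z_T\to\mathbb R^{D\times q}$, let $\hat y(k)=T^{-1}\sum_ny[n]e^{-2\pi ikn/T}$. Define the real signal $r_y:\mathbb Z_T\to\mathbb R^{q\times q}$ by

$$\hat r_y(k)=\big(\hat y(k)^*\hat y(k)\big)^{1/2}.$$

It has only $q$ channels, and it satisfies $\Sigma(r_y)=\Sigma(y)$ and $\|r_y\|=\|y\|$. We measure the complexity of a set $\mathcal Y$ of such signals $y$ by

$$w(\mathcal Y)=\mathbb E\sup_{y\in\mathcal Y,\ \|u\|\le1}\langle g*u,y\rangle .$$

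Here $u:\mathbb Z_T\to\mathbb R$, and $g$ is a random filterbank with one input and $Dq$ outputs, arranged as a $D\times q$ matrix.

**Lemma II.2** (Channel reduction). *Let $D\le2J$, $q\le J$, and $\tau\le1$. Let $W$ and $G$ be random filterbanks with $J$ outputs and with $D$ and $q$ inputs, respectively. Suppose that $\|y\|\le\rho$ on $\mathcal Y$. For every $1$-Lipschitz real function $F$, every bounded $m:\mathcal Y\to\mathbb R$, and every $0<\eta\le1$,*

$$\mathbb E\sup_{y\in\mathcal Y}|F(W*y)-m(y)|\le2\,\mathbb E\sup_{y\in\mathcal Y}|F(G*r_y)-m(y)|+C\rho\sqrt{\eta q}+C\,\frac{w(\mathcal Y)+\rho\tau}{\sqrt\eta}.$$

The proof rests on Gordon's comparison theorem [12]; see [13], [14] for blockwise and matrix variants. The usual covariance inequality fails for complex and matrix-valued blocks. We restore it by quantizing the directions of the Fourier coefficients.

**Lemma II.3** (Few input channels). *Let $G$ be a random filterbank with $q\le J$ inputs and $J$ outputs, and let $\tau\le1$. Consider at most $(JT)^2$ functions $\psi_s:\mathbb Z_T\times\mathbb R^{J\times q}\to\mathbb R$ such that*

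$$|\psi_s(n,z)-\psi_s(n,z')|\le(1+|z|+|z'|)\,|z-z'|.$$

*Then, with $r$ ranging over signals $\mathbb Z_T\to\mathbb R^{q\times q}$,*

$$\mathbb E\sup_{\|r\|\le1}\max_s\Big|\frac1T\sum_n\Big(\psi_s\big(n,(G*r)[n]\big)-\mathbb E\,\psi_s\big(n,Z(\Sigma(r))\big)\Big)\Big|\le Cq\tau .$$

The idea of revealing coordinates in order of decreasing amplitude is taken from [11]. We combine it with Talagrand's transportation inequality [15], applied sequentially in the manner of Marton [16].

Both lemmas concern circular convolution with full-length filters. The third one reduces FIR filtering to that case. Let $N_0=(L+1)T$ and $M\ge L+2$. Partition $\mathbb Z_{N_0}$ into intervals of length $\lceil T/M\rceil$, the last of which may be shorter. We call them *blocks*, and their number $d$ is at most $(L+1)M+1\le M^2$.

Let $s_i$ be the first point of block $i$. For $h:\mathbb Z_{N_0}\to\mathbb R^{D\times p}$, let $h^{(i)}$ be the $T$-periodic signal that agrees with $h$ on $(s_i-T,s_i]$. We stack these signals as columns:

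$$Sh=(h^{(1)},\dots,h^{(d)}):\mathbb Z_T\to\mathbb R^{D\times q},\qquad q=pd.$$

Conversely, for $z=(z^{(1)},\dots,z^{(d)})$ on $\mathbb Z_T$, we set $(Uz)[n]=z^{(i)}[n\bmod T]$ for $n$ in block $i$.

**Lemma II.4** (Periodization). *We have $\|Sh\|\le M^2\|h\|$ and $\|Uz\|\le\|z\|$. If $W^\circ$ consists of the first $\lceil T/M\rceil-1$ taps of $W$, then*

$$\|W*h-U(W*Sh)\|\le2\|W^\circ\|\,\|h\|.$$

### C. From one layer to many

In this subsection, constants depend only on $p$ and $\lambda$. We run the network on $\mathbb Z_{N_0}$ and choose

$$M=\tau^{-1/11}.$$

We assume that $M\ge L+2$ and that $J$ exceeds a suitable constant. Since $M\le J^{1/22}$, this gives $2q\le J$ and $p^2N_0\le(JT)^2$.

Fix $\alpha\in\mathbb R^p$ with $|\alpha|\le2$, and let $I_0=\{0,\dots,T-1\}$. Define $F_\ell(h)=\|h^L\alpha\|_{I_0}$, where (2) is started from $h^\ell=h$. For a deterministic or random signal $h$, define

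$$\bar F_\ell(h)=\Big(\frac1T\sum_{n\in I_0}\alpha^\top\Gamma_L[n]\alpha\Big)^{1/2},$$

where (3) is started from $\Gamma_\ell[n]=\mathbb E\,h[n]^\top h[n]$. For jointly distributed $h$ and $h'$,

$$|\bar F_\ell(h)-\bar F_\ell(h')|\le2\sqrt{L+1}\,\lambda^{L-\ell}\big(\mathbb E\|h-h'\|^2\big)^{1/2}.\tag{6}$$

For $\ell=L$, this is the triangle inequality. For $\ell<L$, apply the first formula of (3) to the concatenations $(h,h')$ and $(\beta,\beta)$. This defines jointly Gaussian signals $Z,Z'$ with $\mathbb E\|Z-Z'\|^2=\mathbb E\|h-h'\|^2$. We have $\bar F_\ell(h)=\bar F_{\ell+1}(\varphi_{\ell+1}(Z))$, and likewise for $h'$, so (6) follows by induction.

Let $h^+$ be $h$ with one more channel, constantly equal to $\beta$. The taps of a random filter sum to a variable of law $\mathcal N(0,1/J)$. We may therefore write the preactivation in (2) as $W*h^+$, where $W$ is a random filterbank with at most $J+1$ inputs.

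**Proposition II.5.** *There is a constant $C_1$ with the following property. Let $0\le\ell\le L$ and $\rho\ge1$. Let $H$ be a deterministic set of signals with the shape of $h^\ell$ and norm at most $\rho$. Then*

$$\mathbb E\sup_{h\in H}|F_\ell(h)-\bar F_\ell(h)|\le C_1^{L-\ell}\sqrt{L+1}\,\big(\rho M^{-1/2}+M^4w(SH^+)\big).$$

*Proof.* We use downward induction on $\ell$. The left side vanishes for $\ell=L$.

Let $\ell<L$, $\varphi=\varphi_{\ell+1}$, and $\mathcal Y=SH^+$. The elements of $\mathcal Y$ have norm at most $\rho'=CM^2\rho$. Let $W$ be the filterbank of layer $\ell+1$, including its bias channel, and let $W'$ be an independent copy. Put

$$F(z)=F_{\ell+1}(\varphi(Uz)),\qquad\tilde h_y=\varphi(U(W'*y)),\qquad m(y)=\bar F_{\ell+1}(\tilde h_y).$$

Here $\tilde h_y$ is regarded as a random signal, so $m(y)$ is deterministic. By (1) and the independence of the layers, a number $\Lambda=C^{L-\ell}\sqrt{L+1}$ bounds both the constant in (6) and the expected Lipschitz constant of $F$.

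*Step 1: Periodization.* We have $F_\ell(h)=F_{\ell+1}(\varphi(W*h^+))$ and $\bar F_\ell(h)=\bar F_{\ell+1}(\varphi(W'*h^+))$. By (1), $\mathbb E\|W^\circ\|^2\le C/M$. Lemma II.4 and (6) give

$$\mathbb E\sup_{h\in H}|F_\ell(h)-\bar F_\ell(h)|\le\mathbb E\sup_{y\in\mathcal Y}|F(W*y)-m(y)|+C\Lambda\rho M^{-1/2}.\tag{7}$$

Since $\mathbb E\|W'*h^+\|^2=\|h^+\|^2$, the same lemma gives $\mathbb E\|\tilde h_y\|^2\le C\rho^2$ for all $y\in\mathcal Y$.

*Step 2: Channel reduction.* Condition on the layers after $\ell+1$ and apply Lemma II.2 with $\eta=M^{-8}$, taking $G$ independent of everything else. Write $h'_y=\varphi(U(G*r_y))$. Using $q\le pM^2$ and $\tau=M^{-11}$, we get

$$\mathbb E\sup_y|F(W*y)-m(y)|\le2\,\mathbb E\sup_y|F_{\ell+1}(h'_y)-m(y)|+C\Lambda\big(\rho M^{-1}+M^4w(\mathcal Y)\big).\tag{8}$$

It remains to study the set $H'=\{h'_y:y\in\mathcal Y\}$, which depends only on $G$.

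*Step 3: Gram matrices of $H'$.* Let $\Omega$ be the supremum, over $y\in\mathcal Y$ and all windows $I\subset\mathbb Z_{N_0}$, of the absolute values of the entries of

$$\frac1T\sum_{n\in I}\Big(h'_y[n]^\top h'_y[n]-\mathbb E\,\tilde h_y[n]^\top\tilde h_y[n]\Big).$$

Reduction modulo $T$ identifies $I$ with $\mathbb Z_T$. An entry of $h'_y[n]^\top h'_y[n]$ is then a fixed function of $n$ and $(G*r_y)[n]$. Since $\Sigma(r_y)=\Sigma(y)$, the subtracted term is the Gaussian mean that appears in Lemma II.3. That lemma applies to these $p^2N_0$ functions, once we divide $r_y$ by $\rho'$ and the functions by $C\rho'^2$. Hence

$$\mathbb E\,\Omega\le C\rho'^2q\tau\le C\rho^2M^{-5}.$$

Taking traces and averaging over windows, we obtain

$$\mathbb E\sup_y\|h'_y\|\le C\rho.\tag{9}$$

Now freeze $G$, so that $h'_y$ is deterministic. We claim that

$$|\bar F_{\ell+1}(h'_y)-m(y)|\le C\Lambda\sqrt\Omega.\tag{10}$$

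This is immediate if $\ell+1=L$. Otherwise, the matrices $K_{\ell+2}[n]$ obtained from $h'_y$ and $\tilde h_y$, say $K$ and $\tilde K$, differ entrywise by at most $\Omega$. The Powers–Størmer inequality [17] states that $|K^{1/2}-\tilde K^{1/2}|^2$ is at most the trace norm of $K-\tilde K$. Thus $Z(I_p)K^{1/2}$ and $Z(I_p)\tilde K^{1/2}$ couple the two Gaussian preactivations with mean square distance at most $C\Omega$. Applying (6) at level $\ell+2$ proves (10).

*Step 4: Complexity of $H'$.* Both $S$ and $U$ preserve time modulo $T$. Consequently,

$$(Sh'_y)[n]=\Theta_n\big((G*r_y)[n]\big),\qquad n\in\mathbb Z_T,$$

for deterministic maps $\Theta_n:\mathbb R^{J\times q}\to\mathbb R^{J\times q}$. Each of the $d$ components of $\Theta_n$ applies $\varphi$ to one component of its argument. Hence $\Theta_n$ is $\lambda\sqrt d$-Lipschitz and $|\Theta_n(0)|\le\lambda\sqrt d$.

The taps of the filterbank $g$ in the definition of $w(SH')$ are $J\times q$ matrices. We may thus view $(G,g)$ as one random filterbank with $2q$ inputs and $J$ outputs. For $\|u\|\le1$, the block-diagonal signal

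$$\operatorname{diag}\Big(\frac{r_y}{2\rho'},\frac{uI_q}{2\sqrt q}\Big)$$

has norm at most one, and $(G,g)$ maps it to $\big(G*r_y/(2\rho'),\,g*u/(2\sqrt q)\big)$.

Apply Lemma II.3 to $\psi(n,(z,v))=\langle v,\Theta_n(2\rho'z)\rangle$, divided by $C\sqrt d\rho'$. The Gaussian mean of $\psi$ is zero, because the covariance is block diagonal. It follows that

$$\mathbb E\,w(SH')\le C\sqrt q\cdot\sqrt d\rho'\cdot q\tau\le C\rho M^6\tau .$$

By (1), the constant channel adds at most $C\sqrt d\sqrt{(q+\log T)/J}\le CM^2\tau$. Therefore

$$M^4\,\mathbb E\,w(SH'^+)\le C\rho M^{-1}.\tag{11}$$

Note that this bound does not involve $w(\mathcal Y)$.

*Step 5: Induction.* Conditionally on $G$, apply the induction hypothesis to $H'$ with radius $\max(1,\sup_y\|h'_y\|)$. Averaging over $G$ and using (9)–(11), we find

$$\mathbb E\sup_y|F_{\ell+1}(h'_y)-m(y)|\le C\big(C_1^{L-\ell-1}\sqrt{L+1}+\Lambda\big)\rho M^{-1/2}.$$

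Neither $C$ nor $\Lambda$ depends on $C_1$. Together with (7) and (8), this closes the induction if $C_1$ is large enough. ∎

*Proof of Theorem II.1.* The hypothesis gives $J\ge(\log2)/\delta$, so $\tau^2\le\delta+(\log J)/J\le C\sqrt\delta$. The assumptions on $M$ and $J$ therefore hold if the constant in the theorem is large.

Let $H$ be the ball of radius $\lambda$ of inputs on $\mathbb Z_{N_0}$. Signals in $H^+$ have two channels, so (1) gives

$$w(SH^+)\le CM^2\sqrt{(q+\log T)/J}\le CM^3\tau .$$

Proposition II.5 yields $\mathbb E\sup_H|F_0-\bar F_0|\le C^L\tau^{1/22}$.

Collect the entries of all $\sqrt{JT}\,W_\ell$ and $\sqrt J\,b_\ell$ in a standard Gaussian vector $\theta$. By Markov's inequality and (1), there is a set $\mathcal G$ of probability at least $1/2$ on which

- $\|W_\ell\|\le C$ and $|b_\ell|\le C$ for all $\ell$, and
- $\sup_H|F_0-\bar F_0|\le C^L\tau^{1/22}$ for all $\alpha=e_i+e_j$ with $1\le i\le j\le p$.

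By Gaussian isoperimetry [18], $\theta$ lies within distance $\sqrt{2\delta J}$ of $\mathcal G$ with probability at least $1-e^{-\delta J}$. Every filterbank satisfies $\|W\|^2\le T\sum_t|W[t]|^2$. Hence, on this event, all weights satisfying (5) are within $3\sqrt\delta$ of a network in $\mathcal G$, in the norms of (5).

By induction over the layers, such a change moves $h^L$ by at most $C^L\sqrt\delta$, uniformly on $H$. For all these weights, we obtain

$$\sup_H|F_0-\bar F_0|\le C^L(\tau^{1/22}+\sqrt\delta)\le C^L\delta^{1/88}.$$

Both $F_0$ and $\bar F_0$ are at most $C^L$ on $H$. Squaring and polarizing gives (4) for $I_0$ and all inputs in $H$.

Finally, let $x$ be an input on $\mathbb Z$ as in the theorem. After a shift, we may take $I=I_0$. On this window, $h^L$ and $\Gamma_L$ depend only on the restriction of $x$ to $[-LT,T)$. That restriction, viewed on $\mathbb Z_{N_0}$, belongs to $H$. ∎

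## III. Infinite Width Meets Frame Theory

The error in Theorem II.1 is additive. Frame bounds need an error relative to $\|x-y\|^2$, however close $x$ and $y$ may be.

From now on, $\Phi x=h^L$ is the network (2) with $p=1$, a fixed bias level $\beta>0$, and the entrywise activation $f(a)=\sqrt2\max(a,0)$. This is the initialization of He et al. [19] with Gaussian biases. Inputs are waveforms in $[-1,1]^N$, and $A,B$ are the optimal bounds on this set. Constants may depend on $\beta$.

Run (3) on the two columns $(x,y)$ with bias row $(\beta,\beta)$. The infinite-width distance $\Delta(x,y)$ is defined by

$$\Delta_\ell[n]^2=(1,-1)\,\Gamma_\ell[n]\,(1,-1)^\top,\qquad\Delta(x,y)^2=\frac1N\sum_n\Delta_L[n]^2 .$$

We study the worst relative error

$$\mathcal E=\sup_{N\ge T}\ \sup_{x\ne y\in[-1,1]^N}\frac{\big|\,\|\Phi x-\Phi y\|^2-\Delta(x,y)^2\big|}{\|x-y\|^2}.$$

### A. Frame bounds of a deep ReLU convnet

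**Theorem III.1.** *There are an absolute constant $\nu$ and a constant $C=C(\beta)$ with the following property. Let $0<\varepsilon<1$, $\delta=(\varepsilon C^{-L})^\nu$, and $J\ge\delta^{-1}\log T$. With probability at least $1-e^{-\delta J}$, we have $\mathcal E\le\varepsilon$. Consequently, for all $N\ge T$,*

$$2^{-L}-\varepsilon\le A\le B\le1+\varepsilon,$$

*and the Jacobian of $\Phi$ is a frame with bounds $1-\varepsilon$ and $1+\varepsilon$ at every point of $(-1,1)^N$ where it exists. On the same event, these statements hold for all weights satisfying (5).*

For $\varepsilon=2^{-L-1}$, the network is injective and $B/A\le2^{L+2}$, independently of $T$ and $N$. The consequences in the theorem follow from $\mathcal E\le\varepsilon$ and the next lemma, which is proved in the appendix. Related one-layer estimates appear in [5].

**Lemma III.2.** *We have $\Delta_\ell[n]^2\le T^{-1}\sum_{t<T}\Delta_{\ell-1}[n-t]^2$ and, for $x\ne y$,*

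$$\max\Big(2^{-L},\,1-L\sqrt{\|x-y\|_\infty/\beta}\Big)\le\frac{\Delta(x,y)^2}{\|x-y\|^2}\le1 .$$

*Proof of Theorem III.1.* We propagate the normalized difference of $x$ and $y$ as a third column. A map $\chi:\mathbb R^3\to\mathbb R^3$ will act on each row $z$ by $J^{-1/2}\chi(\sqrt Jz)$, and the bias row is $(\beta,\beta,0)$.

*Step 1: An exact and a regularized network.* Write $a_+=\max(a,0)$. Then $f(a)-f(a')=\mu(a,a')(a-a')$, where

$$\mu(a,a')=\sqrt2\,\frac{a_++a'_+}{|a|+|a'|}\in[0,\sqrt2],\qquad\mu(0,0)=0 .$$

Fix $0<\eta<1$. Let $\mu_\eta$ be the same expression with denominator $|a|+|a'|+\eta$, and let $[c]$ denote $c$ clipped to $[-\eta,\eta]$. Define

$$\chi(a,a',c)=\big(f(a),f(a'),\mu(a,a')\,c\big),\qquad\chi_\eta(a,a',c)=\big(f(a),f(a'),\mu_\eta(a,a')\,[c]\big).$$

Their third components differ by at most

$$e(a,c)=\sqrt2\,(|c|-\eta)_++\sqrt2\,\big|[c]\big|\,\frac\eta{|a|+\eta}.$$

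The functions $\mu_\eta$ and $\eta/(|a|+\eta)$ are bounded and $C/\eta$-Lipschitz, while $|[c]|\le\eta$. Hence $\chi_\eta$ and $e$ are Lipschitz with an absolute constant.

Apply Theorem II.1 with accuracy $\eta^5$ to $L+1$ networks that share the weights of $\Phi$. The first uses $\chi_\eta$ in all layers. The others are its truncations at depths $\ell=1,\dots,L$, with the last nonlinearity replaced by $(0,0,e)$. We work on the event that all $L+1$ conclusions hold and that $\|W_\ell\|\le C$ for all $\ell$. The argument below is deterministic and applies equally to perturbed weights.

*Step 2: The regularization error.* Extend $x$ and $y$ periodically and fix a window $I$. Let $I^+$ consist of $I$ and the $LT$ preceding times, and put

$$t_I^2=\frac1T\sum_{n\in I^+}(x[n]-y[n])^2,\qquad P_I^2=\frac1T\sum_{n\in I}\Delta_L[n]^2 .$$

Lemma III.2 gives $P_I\le t_I$. Suppose that $t_I>0$, and use the input

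$$\Big(x,\ y,\ \frac{\eta^2}{t_I}(x-y)\mathbf 1_{I^+}\Big),$$

whose norm on each window is at most $\sqrt3$. Let $c^\ell$ and $\tilde c^\ell$ be the third columns at layer $\ell$ for $\chi$ and $\chi_\eta$, respectively. The first two columns are the same in both networks. By the identity defining $\mu$, we have $c^L=\eta^2(\Phi x-\Phi y)/t_I$ on $I$.

In the recursion (3) for $\chi_\eta$, let $(a,a',c)\sim\mathcal N(0,K_\ell[n])$. Then $\operatorname{Var}a\ge\beta^2$, and induction gives $\operatorname{Var}c\le2^{\ell-1}\eta^4$ at all times. The density of $a$ is bounded by $C$, so $\mathbb E(\eta/(|a|+\eta))^4\le C\eta$. By the Cauchy–Schwarz inequality,

$$\mathbb E\,e(a,c)^2\le C\eta^{-2}\,\mathbb Ec^4+C(\eta\,\mathbb Ec^4)^{1/2}\le C^L\eta^{9/2}.\tag{12}$$

Let $e^\ell$ be the output of the $\ell$-th truncated network. It vanishes outside an interval of length $(2L+1)T$. Write $\|h\|_*^2=T^{-1}\sum_{n\in\mathbb Z}|h[n]|^2$. Then (4) and (12) give $\|e^\ell\|_*\le C^L\eta^{9/4}$. Moreover,

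$$\|c^\ell-\tilde c^\ell\|_*\le\sqrt2\,\|W_\ell\|\,\|c^{\ell-1}-\tilde c^{\ell-1}\|_*+\|e^\ell\|_*.\tag{13}$$

Thus $\|c^L-\tilde c^L\|_*\le C^L\eta^{9/4}$.

The same comparison holds at infinite width. Recursion (3) makes sense for measurable maps of linear growth, so we may run it on four columns that carry both $c$ and $\tilde c$. Minkowski's inequality gives (13) for the corresponding mean square norms, with $\|W_\ell\|$ replaced by one and the last term bounded through (12). The linear relation between the three exact columns is preserved by (3). Hence the infinite-width norm of the exact third column on $I$ is $\eta^2P_I/t_I$.

*Step 3: Conclusion.* By (4), $\|\tilde c^L\|_I$ differs from its infinite-width value by at most $\eta^{5/2}$. Combining the three comparisons and multiplying by $t_I/\eta^2$ gives

$$\big|\,\|\Phi x-\Phi y\|_I-P_I\big|\le C^L\eta^{1/4}t_I .$$

This is trivially true when $t_I=0$. Since $P_I\le t_I$, the squares differ by at most $C^L\eta^{1/4}t_I^2$.

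Average over the $N$ positions of $I$. The average of $t_I^2$ is $(L+1)\|x-y\|^2$, so $\mathcal E\le C^L\eta^{1/4}$. We choose $\eta=(\varepsilon C^{-L})^4$.

Let $\delta_0$ be the parameter of Theorem II.1 for depth $L$ and accuracy $\eta^5$. Our event fails with probability at most $(2L+1)e^{-\delta_0J}$. This is at most $e^{-\delta J}$ whenever $\delta\le\delta_0^2$ and $J\ge\delta^{-1}\log T$. ∎

The robustness clause has a consequence for training. Along the gradient flow of a nonnegative loss $\mathcal L$ in the standardized weights $\theta$, the energy inequality gives $|\theta(t)-\theta(0)|^2\le t\,\mathcal L(\theta(0))$. The frame bounds of Theorem III.1 therefore persist up to time $\delta^2J/\mathcal L(\theta(0))$, whatever the data.

### B. Sharpness of the scaling law

Below the logarithmic scale, a pure tone already witnesses the failure.

**Theorem III.3.** *Fix $L$ and $\beta$, and consider any sequence of pairs $(J,T)$ with $T\ge3$. Then $\mathcal E\to0$ in probability if and only if $J/\log T\to\infty$. If $J/\log T\to0$, then $A\to0$ in probability for $N=T$.*

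*Proof.* Sufficiency follows from Theorem III.1. For the rest, let $N=T$ and $\hat W_\ell(k)=\sum_tW_\ell[t]e^{-2\pi ikt/T}$.

At the input $x=0$, all preactivations are constant in time and almost surely nonzero. Thus $\Phi$ is affine near zero, with frequency response

$$R(k)=\Pi_L\hat W_L(k)\cdots\Pi_1\hat W_1(k).$$

The matrices $\Pi_\ell$ are diagonal with entries in $\{0,\sqrt2\}$. They depend only on the biases and on the responses at frequency zero. Given the earlier layers, each diagonal entry is nonzero with probability $1/2$. Hence $\mathbb E\prod_\ell(J^{-1}\operatorname{Tr}\Pi_\ell^2)=1$.

There are at least $T/4$ frequencies with $0<k<T/2$. For these, the $\hat W_\ell(k)$ are independent complex Gaussian matrices, which are also independent of all $\Pi_\ell$. In particular, the variables $Y_k=|\hat W_1(k)|^2$ are i.i.d. with law $\chi^2(2J)/(2J)$.

Let $k_*$ attain their minimum $Y_*$, and put $Q=|R(k_*)|^2$. By unitary invariance, $\mathbb E[Q\mid Y_*]=Y_*$. Comparing the zero signal with a small cosine of frequency $k_*$ and using Lemma III.2, we get

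$$A\le Q,\qquad\mathcal E\ge1-Q .$$

For $0<s<1$, the Poisson formula for the gamma distribution and Stirling's bound give

$$\mathbb P[Y_k\le s]\ge e^{-sJ}\frac{(sJ)^J}{J!}\ge\frac{(se^{1-s})^J}{e\sqrt J}.$$

Suppose that $J\le c_0\log T$ and $(se^{1-s})^{c_0}\ge e^{-1/2}$. Independence and Markov's inequality yield

$$\mathbb P[Q\le\sqrt s]\ge(1-\sqrt s)\Big(1-\exp\Big(-\frac{\sqrt T}{4e\sqrt{c_0\log T}}\Big)\Big).$$

If $J/\log T\le c_0$ along a subsequence, choose $s$ sufficiently close to one. Then $\mathcal E\ge1-\sqrt s$ with probability bounded away from zero. If $J/\log T\to0$, then $T\to\infty$, and every $s$ is eventually admissible with a small enough $c_0$. Letting $s\to0$ shows that $A\to0$. ∎

## IV. Conclusion

We have shown that the logarithmic law proposed in [1] for a random filterbank is the threshold at which a deep convnet behaves as if it were infinitely wide. Above it, the infinite-width kernel is accurate for all bounded waveforms at once, including periodic and adversarial ones, and a ReLU convnet is bi-Lipschitz with almost tight Jacobians. Below it, the network nearly annihilates some pure tone.

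The dependence on $T$ is optimal. The constants are not: they are exponential in the depth and a large power of $1/\varepsilon$, so they do not prescribe practical widths. Sharp constants remain open, as do strides, filter lengths that vary across layers, and training that leaves the neighborhood (5).

## References

[1] D. Haider, V. Lostanlen, M. Ehler, and P. Balazs, "Instabilities in convnets for raw audio," *IEEE Signal Process. Lett.*, vol. 31, pp. 1084–1088, 2024.

[2] D. Haider, V. Lostanlen, M. Ehler, N. Holighaus, and P. Balazs, "Aliasing in convnets: A frame-theoretic perspective," arXiv:2507.06152.

[3] R. Novak et al., "Bayesian deep convolutional networks with many channels are Gaussian processes," in *Proc. ICLR*, 2019.

[4] A. Garriga-Alonso, C. E. Rasmussen, and L. Aitchison, "Deep convolutional networks as shallow Gaussian processes," in *Proc. ICLR*, 2019.

[5] I. Nachum, J. Hązła, M. Gastpar, and A. Khina, "A Johnson–Lindenstrauss framework for randomly initialized CNNs," in *Proc. ICLR*, 2022.

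[6] F. Bassetti, V. De Palma, and L. Ladelli, "Large deviation principles for convolutional Bayesian neural networks," arXiv:2603.06023.

[7] J. Cocola, "Signal recovery with non-expansive generative network priors," in *Proc. NeurIPS*, 2022.

[8] S. Dirksen, P. Finke, P. Geuchen, D. Stöger, and F. Voigtlaender, "Optimal estimates for the $\ell^p$-Lipschitz constants of deep random ReLU neural networks," arXiv:2506.19695.

[9] S. Matzberger and J. Prochno, "The information cost of depth in random ReLU networks," arXiv:2612.30696.

[10] M. Puthawala, K. Kothari, M. Lassas, I. Dokmanić, and M. de Hoop, "Globally injective ReLU networks," *J. Mach. Learn. Res.*, vol. 23, 2022.

[11] Y. Cherapanamjeri and J. Nelson, "Uniform approximations for randomized Hadamard transforms with applications," in *Proc. STOC*, 2022.

[12] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, vol. 50, pp. 265–289, 1985.

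[13] D. Akhtiamov, D. Bosch, R. Ghane, K. N. Varma, and B. Hassibi, "A novel Gaussian min-max theorem and its applications," arXiv:2402.07356.

[14] "A convex Gaussian min-max theorem for matrix variables," arXiv:2612.44434.

[15] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, pp. 587–600, 1996.

[16] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, pp. 445–446, 1986.

[17] R. T. Powers and E. Størmer, "Free states of the canonical anticommutation relations," *Commun. Math. Phys.*, vol. 16, pp. 1–33, 1970.

[18] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] H. Araki and S. Yamagami, "An inequality for Hilbert–Schmidt norm," *Commun. Math. Phys.*, vol. 81, pp. 89–96, 1981.

## V. Appendix

*Proof of (1).* By Bernstein's inequality for trigonometric polynomials, $\|W\|$ is at most twice the maximum over $7T$ equispaced frequencies. At each of them, the real and imaginary parts of the response are each a matrix of i.i.d. centered Gaussians with variance at most $s/(JT)$. A standard Gaussian $D'\times D$ matrix has operator norm above $\sqrt D+\sqrt{D'}+t$ with probability at most $e^{-t^2/2}$ [18]. A union bound concludes. ∎

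The proof of Lemma II.2 uses two published results.

- **Gordon** [12, Thm. 1.1]. Let $(X_{iv})$ and $(Y_{iv})$ be finite centered Gaussian arrays with $\mathbb EX_{iv}X_{i'v'}\ge\mathbb EY_{iv}Y_{i'v'}$, and with equality whenever $i=i'$. For all real numbers $a_{iv}$, the variable $\max_i\min_v(X_{iv}+a_{iv})$ is stochastically dominated by $\max_i\min_v(Y_{iv}+a_{iv})$.
- **Araki–Yamagami** [19]. Complex matrices of equal shape satisfy $|(P^*P)^{1/2}-(Q^*Q)^{1/2}|\le\sqrt2\,|P-Q|$.

*Proof of Lemma II.2.* For each $k\in\mathbb Z_T$, choose a maximal $\eta$-separated subset of the unit sphere of $\mathbb C^{D\times q}$. Use conjugate sets for $k$ and $-k$, and the real sphere if $k=-k$. In each $y$, replace the direction of every nonzero $\hat y(k)$ by a nearest point of this set, respecting conjugate symmetry.

This preserves $\|y\|$. It moves $y$ by at most $\eta\rho$, and $r_y$ by at most $\sqrt2\eta\rho$. By (1), the two expected suprema in the lemma change by at most $C\eta\rho$, and $w(\mathcal Y)$ grows by at most $\eta\rho\,\mathbb E\|g\|\le C\eta\rho\sqrt q$. These errors are absorbed by the term $C\rho\sqrt{\eta q}$. Keeping the original indices and values of $m$, we may thus assume that any two directions at the same frequency are equal or at distance at least $\eta$.

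Let $\zeta^2=5/\eta$. Take $W$, $G$, $g$, and variables $\gamma_k\sim\mathcal N(0,1/J)$, $k\in\mathbb Z_T$, all independent. For $v:\mathbb Z_T\to\mathbb R^{J\times q}$ with $\|v\|\le1$, define the real signal $u_v$ by $\hat u_v(k)=|\hat v(k)|$, so that $\|u_v\|\le1$. Set

$$X_{yv}=\langle v,W*y\rangle+\zeta\sum_k\gamma_k|\hat v(k)|\,|\hat y(k)|,\qquad Y_{yv}=\langle v,G*r_y\rangle+\zeta\langle g*u_v,y\rangle .$$

Write $r=r_y$ and $r'=r_{y'}$, and omit the argument $k$. By Parseval's identity, $J(\mathbb EX_{yv}X_{y'v'}-\mathbb EY_{yv}Y_{y'v'})$ equals

$$\sum_k\Big(\operatorname{Re}\operatorname{Tr}\big[(\hat y'^*\hat y-\hat r'\hat r)\,\hat v^*\hat v'\big]+\zeta^2|\hat v||\hat v'|\big(|\hat y||\hat y'|-\operatorname{Re}\operatorname{Tr}\hat y'^*\hat y\big)\Big).\tag{14}$$

A term vanishes if $\hat y$ or $\hat y'$ does. Otherwise, put $\vartheta=\hat y/|\hat y|$ and $\varrho=(\vartheta^*\vartheta)^{1/2}$, define $\vartheta',\varrho'$ likewise, and let $s=|\vartheta-\vartheta'|$. We have

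$$\vartheta'^*\vartheta-\varrho'\varrho=(\vartheta'-\vartheta)^*\vartheta+(\varrho-\varrho')\varrho ,$$

and by Araki–Yamagami this matrix has norm at most $(1+\sqrt2)s$. The $k$-th term of (14) is therefore at least

$$|\hat v||\hat v'||\hat y||\hat y'|\Big(\tfrac12\zeta^2s^2-(1+\sqrt2)s\Big).$$

This is nonnegative, since $s=0$ or $s\ge\eta$. Moreover, (14) vanishes if $y=y'$.

Apply Gordon's theorem with $i=(y,z)$, where $z$ is any signal $\mathbb Z_T\to\mathbb R^{J\times q}$, and with

$$a_{iv}=F(z)-\langle v,z\rangle-m(y).$$

The theorem extends to these index sets by finite approximation, because $v$ ranges over a compact set and the supremum can be taken over countably many $i$. Since $F$ is $1$-Lipschitz, every signal $z_0$ satisfies

$$\sup_z\min_{\|v\|\le1}\big(F(z)+\langle v,z_0-z\rangle\big)=\sup_z\big(F(z)-\|z_0-z\|\big)=F(z_0).$$

The second summand of $X_{yv}$ is at most $\zeta\rho\max_k|\gamma_k|$ in absolute value, and $\mathbb E\max_k|\gamma_k|\le C\tau$. The second summand of $Y_{yv}$ has expected supremum at most $\zeta w(\mathcal Y)$. Taking expected positive parts in the stochastic comparison, we get

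$$\mathbb E\Big[\sup_y\big(F(W*y)-m(y)\big)\Big]_+\le\mathbb E\sup_y|F(G*r_y)-m(y)|+\zeta\big(w(\mathcal Y)+C\rho\tau\big).$$

Adding the same inequality for $(-F,-m)$ proves the lemma. ∎

For the next proof, we recall **Talagrand's inequality** [15]. Suppose that the law of a random vector $\xi$ has relative entropy $\mathcal H$ with respect to the standard Gaussian measure. Then $\xi$ can be coupled with a standard Gaussian vector $\xi'$ so that $\mathbb E|\xi-\xi'|^2\le2\mathcal H$.

*Proof of Lemma II.3.* *Step 1: A random maximizer.* Round the real and imaginary parts of the entries of each $\hat r(k)$ toward zero to multiples of $(JT)^{-2}$. This keeps $r$ real and of norm at most one, and moves it by at most $Cq\tau$. The subtracted Gaussian mean equals $\mathbb E\,\psi_s(n,(G*r)[n])$ for fixed $r$, and $\mathbb E\|G\|^2\le C$. Hence rounding changes the expected supremum by at most $Cq\tau$.

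The supremum is now a finite maximum. Let $r$, $s$, and a sign $\sigma$ attain it, as measurable functions of $G$. Put $\Sigma=\Sigma(r)=\sum_k\hat r(k)^*\hat r(k)$ and $z=G*r$. The entries of $\Sigma$ are multiples of $(JT)^{-4}$ in $[-1,1]$.

For $0\le k\le T/2$, let $\xi_k$ collect the standardized real coordinates of the response of $G$ at frequency $k$. These are independent standard Gaussian vectors. We can write $z=\sum_kP_k\xi_k$, where the linear map $P_k$ depends only on $k$ and $\hat r(k)$. The ranges of the $P_k$ are orthogonal, and

$$\|P_k\xi\|^2\le J^{-1}|\hat r(k)|^2|\xi|^2.\tag{15}$$

For fixed $\hat r(k)$ and standard Gaussian $\xi$, we have $(P_k\xi)[n]\sim Z(\Sigma_k)$ at every time $n$, where $\Sigma_k=\sum_{k'\in\{k,-k\}}\hat r(k')^*\hat r(k')$. These matrices sum to $\Sigma$.

*Step 2: Revealing the maximizer.* Order the frequencies $k_1,k_2,\dots$ by decreasing $|\hat r(k)|$, with a fixed rule for ties. For each nonempty group $\mathcal B_l=\{k_i:2^l\le i<2^{l+1}\}$, $l\ge0$, put $a_l=|\hat r(k_{2^l})|$. Monotonicity and $\|r\|\le1$ give

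$$a_l^2\le2^{-l},\qquad\sum_l2^la_l^2\le2.\tag{16}$$

Let $\mathsf c_l$ record $s$, $\sigma$, $\Sigma$, and the pairs $(k_i,\hat r(k_i))$ for $i<2^{l+1}$. This variable takes at most $\exp(2^lV)$ values, where $V=Cq^2\log(JT)$.

Let $\mathcal H_l$ be minus the logarithm of the probability of the observed value of $\mathsf c_l$. Counting values gives $\mathbb P[\mathcal H_l>2^lV+u]\le e^{-u}$. With (16), we obtain

$$\sum_l\mathbb E[a_l^2\mathcal H_l]\le\sum_l\big(2^lV\,\mathbb Ea_l^2+2^{-l}\big)\le2V+2.\tag{17}$$

*Step 3: Coupling.* Given $\mathsf c_l$, the groups $\mathcal B_0,\dots,\mathcal B_l$ are fixed, and the law of $(\xi_k)_k$ has relative entropy $\mathcal H_l$ with respect to the Gaussian measure. Consider the law of $\xi_{\mathcal B_l}$ given $\mathsf c_l$ and $\xi_{\mathcal B_0},\dots,\xi_{\mathcal B_{l-1}}$. By the chain rule, its relative entropy has mean at most $\mathcal H_l$ given $\mathsf c_l$.

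Apply Talagrand's inequality to this conditional law, using fresh auxiliary randomness for each $l$. Let $\mathcal F_l$ be generated by $\mathsf c_l$, by $\xi_{\mathcal B_0},\dots,\xi_{\mathcal B_{l-1}}$, and by the auxiliary randomness of the earlier groups. We obtain a vector $\xi'_{\mathcal B_l}$ that is standard Gaussian given $\mathcal F_l$, is measurable with respect to all later $\mathcal F_{l'}$, and satisfies

$$\mathbb E\big[|\xi_{\mathcal B_l}-\xi'_{\mathcal B_l}|^2\,\big|\,\mathsf c_l\big]\le2\mathcal H_l .$$

Set $z'=\sum_kP_k\xi'_k$. Since $a_l$ is determined by $\mathsf c_l$, orthogonality, (15), and (17) give

$$\mathbb E\|z-z'\|^2\le\frac2J\sum_l\mathbb E[a_l^2\mathcal H_l]\le Cq^2\tau^2.\tag{18}$$

*Step 4: The coupled signal is Gaussian at each time.* Fix $n$, and let $z'_l$ be the contribution of $\mathcal B_l$ to $z'[n]$. Given $\mathcal F_l$, it has law $Z(\Sigma^{(l)})$, where $\Sigma^{(l)}=\sum_{k\in\mathcal B_l}\Sigma_k$. For every $\Xi\in\mathbb R^{J\times q}$, successive conditioning gives

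$$\mathbb E\Big[\prod_l\exp\Big(i\langle\Xi,z'_l\rangle+\frac1{2J}\operatorname{Tr}(\Xi\Sigma^{(l)}\Xi^\top)\Big)\,\Big|\,\mathcal F_0\Big]=1 .$$

The sum $\sum_l\Sigma^{(l)}=\Sigma$ is $\mathcal F_0$-measurable. Hence $z'[n]\sim Z(\Sigma)$ given $\mathcal F_0$. In particular, $\mathbb E\|z'\|^2\le1$.

Since $s$ and $\sigma$ are also $\mathcal F_0$-measurable, the expected maximum equals

$$\mathbb E\,\frac\sigma T\sum_n\big(\psi_s(n,z[n])-\psi_s(n,z'[n])\big)\le\mathbb E\big[(1+\|z\|+\|z'\|)\,\|z-z'\|\big].$$

By $\|z\|\le\|G\|$, the Cauchy–Schwarz inequality, and (18), this is at most $Cq\tau$. ∎

*Proof of Lemma II.4.* We have $\|h^{(i)}\|^2\le(L+1)\|h\|^2$, so $\|Sh\|^2\le d(L+1)\|h\|^2\le M^4\|h\|^2$. Blocks have length at most $T$, so $U$ uses each value $z^{(i)}[n]$ at most once. This gives $\|Uz\|\le\|z\|$.

Define $e_i[n]=h[n]-h[n-T]$ for $n\ne s_i$ in block $i$, and $e_i[n]=0$ elsewhere. For $n$ in block $i$ and $0\le t<T$, the value $h^{(i)}[n-t]$ equals $h[n-t]$ if $n-t\le s_i$, and $h[n-t-T]$ otherwise. Hence

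$$(W*h)[n]-(W*h^{(i)})[n]=\sum_{t<n-s_i}W[t]\,e_i[n-t]=(W^\circ*e_i)[n].$$

The $e_i$ have disjoint supports, so $\sum_i\|e_i\|^2\le4\|h\|^2$. Summing the squared errors over the blocks yields the claim. ∎

*Proof of Lemma III.2.* Let $(a,a')\sim\mathcal N(0,K_\ell[n])$. Then

$$\sigma^2:=\mathbb E(a-a')^2=\frac1T\sum_t\Delta_{\ell-1}[n-t]^2 .$$

We have $f(a)=(a+|a|)/\sqrt2$, and the law of $(a,a')$ is symmetric under a global sign change. Therefore

$$\Delta_\ell[n]^2=\tfrac12\sigma^2+\tfrac12\mathbb E(|a|-|a'|)^2\in[\sigma^2/2,\,\sigma^2].$$

This proves the first assertion. Summing over $n$ and iterating gives the bounds $2^{-L}$ and $1$. It also follows that $\sigma\le s:=\|x-y\|_\infty$ at every layer and time.

The remaining bound is trivial if $s\ge\beta$, so let $s<\beta$. Since $\mathbb Ea^2\ge\beta^2$, the angle $\phi$ between $a$ and $a'$ in $L^2$ is acute and satisfies $\sin\phi\le s/\beta$. Thus $\mathbb P[aa'<0]=\phi/\pi\le s/(2\beta)$. Outside this event, $(|a|-|a'|)^2=(a-a')^2$. The Cauchy–Schwarz inequality gives

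$$\Delta_\ell[n]^2\ge\sigma^2-\tfrac12\sqrt3\,\sigma^2\sqrt{s/(2\beta)}\ge\big(1-\sqrt{s/\beta}\big)\sigma^2 .$$

We sum over $n$, iterate over the layers, and conclude with Bernoulli's inequality. ∎
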